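\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Lower Bounds on Composable Coresets for Dual Clustering\\ in Doubling and Euclidean Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a set of $n$ points in a metric space and let $r$ be a radius. Dual clustering asks for the smallest number $k$ of balls of radius $r$, centered at points of $P$, that cover $P$. In spaces with doubling constant $D$, the method of Aghamolaei and Ghodsi gives a $D^2$-approximation after one round in which each machine sends $O(k)$ points.

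We determine how far this factor can be improved when the radius may not be increased, the partition is arbitrary, the dimension is fixed and running time is not restricted. For $D\geq 4$ and at least $D-1$ machines, every one-round algorithm with a factor below $(D-1)(D-2)$ needs $\Omega(n)$ bits, even for $k=O(1)$. So $D^2$ is optimal up to lower-order terms, although the optimal factor of a small-space one-pass algorithm is $D$. If the union of the coresets only has to contain a good solution, the optimal factor is $D^2/2\pm O(D)$.

In $\R^d$, $d\geq 2$, the optimal factor under this last requirement is exactly $\tau_{d-1}+2$ for two or more machines, where $\tau_{d-1}$ is the kissing number in dimension $d-1$. It is attained with $O(k)$ points, and any smaller factor needs $\Omega(n)$ points.

When the centers may be placed anywhere in $\R^d$, $d\geq 2$, we prove that a one-pass algorithm with a factor below $d+1$ needs $n^{\Omega(1)}$ bits. The factor $d+1$ is attainable, so this closes the gap between $2$ and $3$ for streaming unit disk cover.
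\end{abstract}

\section{Introduction}
A composable coreset \cite{indyk} is a small subset that a machine selects from its own data without seeing the data of other machines. The selected subsets are gathered in one place, where they stand in for the whole input.

For $k$-center, the number of centers is fixed and the radius is approximated. In doubling metrics, coresets of size $O(k)$ preserve the radius within $1+\epsilon$ \cite{source,ceccarello}. Lower bounds are known on the size of such coresets in streams \cite{deberg}, and on the factor of a class of distributed algorithms in general metrics \cite{chiplunkar}.

In \textit{dual clustering}, the radius is fixed and the number of centers is approximated. Charikar et al.\ \cite{charikar} studied it in $\R^d$ with arbitrary centers. Aghamolaei and Ghodsi \cite{source} stated it for metric spaces with centers from the input, and used it to summarize DBSCAN clusters. We scale the radius to $1$. A set $T$ \textit{covers} $P$ if every point of $P$ is within distance $1$ of $T$, and $k=k(P)$ is the size of a smallest cover $T\subseteq P$.

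\begin{definition}[Composable Coreset]\label{def:coreset}
Let $P=S_1\cup\dots\cup S_L$. Machine $i$ selects $C_i\subseteq S_i$, knowing only $S_i$. The selection rule is a composable coreset with factor $\alpha$ if $\cup_i C_i$ always contains a cover of $P$ of size at most $\alpha k(P)$.
\end{definition}

This definition does not say that the cover can be recognized without reading $P$ again. An algorithm with one round of communication has to do that too.

\begin{definition}[One-Round and One-Pass Algorithms]\label{def:round}
In a one-round algorithm, machine $i$ sends a coordinator one message that depends only on $S_i$. A one-pass algorithm reads $P$ once, in an arbitrary order. Either has factor $\alpha$ if it outputs a number between $k(P)$ and $\alpha k(P)$.
\end{definition}

Lower bounds under Definition~\ref{def:round} apply to algorithms that output a cover, and our algorithms do output one. They also apply to coresets whose union must approximate the value $k(P)$, which is the formal definition used in \cite{source}.

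Aghamolaei and Ghodsi obtained the factor $D^2$, where $D$ is the doubling constant, by applying the doubling property twice. Their argument gives a one-round algorithm with that factor for any number of machines (Lemma~\ref{lem:greedy}). In the plane $D=7$, so the factor is $49$.

In $\R^d$, dual clustering is the minimum dominating set problem in unit ball graphs. A greedy independent set has factor $5$ in the plane \cite{marathe}. In general its factor is the independent kissing number $\zeta_d$, which De, Khurana and Singh \cite{de} studied for online algorithms. Online lower bounds rely on irrevocable decisions and do not restrict summaries. Da Fonseca, Pereira de S\'a and de Figueiredo \cite{fonseca} showed that in the plane the extreme points of the cells of a fine grid contain a $4$-approximation.

With arbitrary centers, the planar problem is called unit disk cover. Liaw, Liu and Reiss \cite{liaw} gave a one-pass $(3+\epsilon)$-approximation of its value in logarithmic space, and proved that factors below $2$ need linear space. We know of no better lower bound for Euclidean balls in any fixed dimension.

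\subsection*{Warm-Up}
Let the first machine hold $N$ points on a short vertical segment in the plane, and let $o$ be a point that it discards. Give the second machine the four points $o\pm(1,0)$ and $o\pm(0,1)$. The point $o$ covers the input, while every other input point covers at most one of these four. So a coreset that discards anything from the segment has factor at least $4$.

Here the discarded point is a center. Our stronger bounds also hide points that have to be covered. Each machine holds a point that may lie just outside the optimal ball, and it cannot tell which of its points this is.

\subsection*{Contributions}
Our results are listed in Table~\ref{table:results}. The first row shows that the factor $D^2$ of \cite{source} can be improved by at most $3D-2$ in one round. One pass achieves $D$, so summarizing the parts independently almost squares the factor.

\begin{table}[h]
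\centering
\begin{tabular}{|l|c|c|l|}
\hline
Conditions & Lower bound & Upper bound & Reference\\
\hline
Doubling metrics, $D\geq 4$: &&&\\
one round, $L\geq D-1$ & $(D-1)(D-2)$ & $D^2$ $^{\dagger}$ & Theorem~\ref{thm:round}\\
coreset, $L\geq D-1$ & $(D-1)(D-2)/2$ & $D(D+1)/2$ & Theorem~\ref{thm:half}\\
one pass & $D$ & $D$ $^{\dagger}$ & Theorem~\ref{thm:pass}\\
\hline
$\R^d$, $d\geq2$, centers from $P$: &&&\\
coreset, $L\geq 2$ & $\tau_{d-1}+2$ & $\tau_{d-1}+2$ & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
one round, $L\geq\zeta_d+1$ & $\zeta_d$ & $\tau_d$ & Theorems~\ref{thm:zeta}, \ref{thm:tau}\\
one pass & $\zeta_d$ & $\zeta_d$ $^{\dagger}$ & Theorem~\ref{thm:zeta}\\
\hline
$\R^d$, $d\geq2$, arbitrary centers: &&&\\
one round, $L\geq 3$ & $\min(L,d+1)$ & $\min(L,d+1)$ $^{\dagger}$ & Theorem~\ref{thm:free}\\
one pass & $d+1$ & $d+1$ $^{\dagger}$ & Theorem~\ref{thm:free}\\
\hline
\end{tabular}
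\caption{Approximation factors for dual clustering. The upper bounds use $O(k)$ points per machine. A factor below the lower bound needs size $\Omega(n)$, or $n^{\Omega(1)}$ in the last two rows. Bounds marked $\dagger$ are known or are direct extensions of known arguments. The upper bound $\tau_{d-1}+2$ was known for $d=2$ \cite{fonseca}.}
\label{table:results}
\end{table}

In Euclidean spaces, the factor can be improved much further. The optimal factor of a composable coreset is $4$, $8$, $14$, $26$, $242$ and $196562$ in dimensions $2$, $3$, $4$, $5$, $9$ and $25$. The optimal one-pass factor is $5$ in the plane and $12$ in $\R^3$, and $12$ is also optimal for one round in $\R^3$. The last row shows that the factor $3$ in the algorithm of \cite{liaw} cannot be lowered.

\section{Preliminaries}
We fix the notation, review the greedy algorithms, and prove a lemma from communication complexity.

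\subsection{Definitions}
We write $[N]=\{1,\dots,N\}$, and $B(p,\rho)$ is the closed ball of radius $\rho$ around $p$. Hidden constants may depend on $D$ or $d$.

\begin{definition}[Doubling Metric]
A metric space is $D$-doubling if, for every $\rho$, each ball of radius $\rho$ lies in the union of $D$ balls of radius $\rho/2$. The input is a finite subset of this space.
\end{definition}

\begin{definition}[Net]
A set is $\rho$-separated if its pairwise distances exceed $\rho$. A $\rho$-net of $S$ is a maximal $\rho$-separated subset of $S$. Every point of $S$ is within distance $\rho$ of it.
\end{definition}

\begin{definition}[Kissing Numbers]
$\tau_d$ is the largest number of unit vectors in $\R^d$ with pairwise distances at least $1$, and $\tau_0=0$. $\zeta_d$ is the largest number with pairwise distances greater than $1$.
\end{definition}

For $d=1,2,3,4,8,24$, the value of $\tau_d$ is $2,6,12,24,240,196560$ \cite{conway,musin}. Also $\zeta_2=5$ and $\zeta_3=12$ \cite{marathe,de}. Adding two poles shows that $\tau_{d+1}\geq\tau_d+2$. By the law of cosines, two nonzero points of $B(0,1)$ at distance at least $1$ make an angle of at least $60^\circ$ at the origin. The angle is larger than $60^\circ$ if the distance is larger than $1$.

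The \textit{size} of a coreset is the worst-case number of points selected by one machine. The size of a one-round or one-pass algorithm is $s$ bits if each message or memory state takes at most $2^s$ values. Running time is not restricted, and machines may be empty.

Our upper bounds are deterministic. Our lower bounds also hold for algorithms that know the ambient space, use shared random bits, and succeed with probability $2/3$ on each input. For every large $n$, the hard inputs have at most $n$ points and lie in a fixed set of $n^{O(1)}$ points with diameter $O(1)$. In Section~\ref{sec:doubling} this set is the ambient space, which therefore depends on $n$. Thus $k=O(1)$ and a point has a name of $O(\log n)$ bits. Each lower bound therefore excludes summaries of $g(k)\,n^{o(1)}$ points or bits, for every function $g$.

\subsection{Greedy Algorithms for Dual Clustering}
The following lemma collects standard packing arguments \cite{source,marathe,de}.

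\begin{lemma}\label{lem:greedy}
In a $D$-doubling space, a $2^{1-j}$-separated subset of $P$ has at most $D^jk$ points, for every integer $j\geq1$. With $O(k)$ points per machine, one pass achieves the factor $D$ and one round achieves $D\min(L,D)$. In $\R^d$, one pass achieves $\zeta_d$.
\end{lemma}
\begin{proof}
$P$ lies in $D^jk$ balls of radius $2^{-j}$, and each contains at most one point of the separated set.

A $1$-net of $P$ is a cover, and it can be built greedily in one pass. It has at most $Dk$ points. In $\R^d$, each optimal ball contains at most $\zeta_d$ of them.

In one round, the union of $1$-nets of the sets $S_i$ is a cover of size at most $LDk$. Alternatively, each machine sends a $\frac12$-net and the coordinator takes a $\frac12$-net of their union. This is a cover of size at most $D^2k$.
\end{proof}

\subsection{A Communication Lower Bound}
For $t\in[N]^q$, let $t_{<j}=(t_1,\dots,t_{j-1})$, and let $t_{-j}$ be $t$ without its $j$-th entry. The one-pass part of the next lemma is essentially the chained index bound of Cormode, Dark and Konrad \cite{cormode}. We also need a simultaneous version in which each machine knows all indices except its own. A standard hybrid argument proves both.

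\begin{lemma}\label{lem:comm}
Suppose that an input $S_1,\dots,S_{q+1}$ is given for every $t\in[N]^q$ and all $Y_1,\dots,Y_q\subseteq[N]$, such that:
\begin{itemize}
\item $S_j$ depends only on $Y_j$ and $t_{-j}$ for $j\leq q$, and $S_{q+1}$ depends only on $t$;
\item the optimum is $1$ if $t_j\notin Y_j$ for all $j$, and is at least $\kappa$ if $t_j\in Y_j$ for all $j$.
\end{itemize}
Then a one-round algorithm with a factor below $\kappa$ needs $s\geq N/(18q^2)$ bits. If each $S_j$, $j\leq q$, depends only on $Y_j$ and $t_{<j}$, the same holds for one-pass algorithms.
\end{lemma}
\begin{proof}
Regard each $Y_j$ as a string of $N$ bits. Draw $t,Y_1,\dots,Y_q$ uniformly and independently. For $z\in\{0,1\}$, let $\nu_j^z$ be this distribution conditioned on $Y_i(t_i)=z$ for all $i\leq j$. Fix the random bits so that the algorithm succeeds with probability at least $2/3$ on the even mixture of $\nu_q^0$ and $\nu_q^1$.

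Let $M_j$ be the message of machine $j$, or the memory after reading $S_1,\dots,S_j$. The output is a function of $\Pi=(t,M_1,\dots,M_q)$, and a correct output determines $z$. So the laws of $\Pi$ under $\nu_q^0$ and $\nu_q^1$ have total variation distance at least $1/3$.

Put $W_j=t_{-j}$ for one round, and $W_j=(t_{<j},M_1,\dots,M_{j-1})$ for one pass. Then $M_j$ is a function of $W_j$ and $Y_j$. Under $\nu_{j-1}^z$, the variables $W_j,t_j,Y_j$ are independent and the last two are uniform. Passing to $\nu_j^z$ does not change the law of $(W_j,t_j)$.

Fix a value of $W_j$, take $Y_j$ uniform, and let $I_x$ be the mutual information between $M_j$ and $Y_j(x)$. The bits of $Y_j$ are independent, so $\sum_x I_x\leq s$. The law of $M_j$ is the midpoint of its laws given $Y_j(x)=0$ and given $Y_j(x)=1$. By Pinsker's inequality, its distance from each of them is at most $\sqrt{I_x/2}$. Averaging over $x=t_j$ and $W_j$, the laws of $(W_j,t_j,M_j)$ under $\nu^z_{j-1}$ and $\nu^z_j$ are within $\sqrt{s/(2N)}$.

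Given this triple, the rest of $\Pi$ has the same law under both distributions. For one round, it is determined by the other strings $Y_i$, which are independent of $Y_j$ given $t$. For one pass, it is determined by the independent uniform variables $t_i,Y_i$ with $i>j$. Since $\nu_0^0=\nu_0^1$, summing over $j$ and $z$ gives $1/3\leq 2q\sqrt{s/(2N)}$.
\end{proof}

\section{Lower Bounds for Dual Clustering in Doubling Metrics}\label{sec:doubling}
A unit ball has at most $D$ points with pairwise distances greater than $1$, but it can have almost $D^2$ points with pairwise distances at least $1$. We replace each of these points by a small bundle, and let the input decide on which side of $1$ the distances fall.

\subsection{Construction}
Let $D\geq4$ and $1\leq q\leq D-2$. Let $V$ be the disjoint union of finite sets $V_1,\dots,V_q$, and let $\mathcal F$ be a nonempty finite indexed family of subsets of $V$. The space $X$ consists of the following \textit{bundles}, for $g\in[D-1]$ and $j\in[q]$:
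\[
A_{g,j}=\{(g,v):v\in V_j\},\qquad H_g=\{h_{g,K}:K\in\mathcal F\},\qquad O=\{o_K:K\in\mathcal F\}.
\]
The points of $H_g$ are called \textit{hubs}. They never occur in an input, and only serve to keep the space doubling.

Number the points of each bundle $1,2,\dots$, and let the points with numbers $a<b$ have distance $4^{-a}$. Let $M$ be the size of the largest bundle and put $\eta=4^{-M}/2$. For points in different bundles, define
\begin{align*}
\dist\big(h_{g,K},(g,v)\big)&=\tfrac12 \text{ if } v\in K, &&\text{and } \tfrac12+\eta \text{ otherwise;}\\
\dist\big((g,v),(g,v')\big)&=1 \text{ if some } K\in\mathcal F \text{ contains } v \text{ and } v', &&\text{and } 1+\eta \text{ otherwise;}\\
\dist\big(o_K,(g,v)\big)&=1 \text{ if } v\in K, &&\text{and } 1+2\eta \text{ otherwise.}
\end{align*}
All other distances between different bundles are $1+2\eta$.

\subsection{Analysis}
\begin{lemma}\label{lem:space}
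$X$ is a $D$-doubling metric space.
\end{lemma}
\begin{proof}
Each bundle is an ultrametric whose nonzero distances lie in $[2\eta,\frac14]$. Distances between two given bundles are at least $\frac12$ and differ by at most $2\eta$. This proves the triangle inequality when two of the three points share a bundle.

Now take points from three different bundles. Each side has length in $[\frac12,\frac12+\eta]$ or in $[1,1+2\eta]$, so a violation needs two sides of the first kind. Their common endpoint must be a hub $h_{g,K}$, and the other points are $(g,v)$ and $(g,v')$. If $v,v'\in K$, the sides are $\frac12,\frac12,1$. Otherwise the short sides add up to at least $1+\eta$, which bounds the third side.

It remains to cover a ball $B(p,\rho)$ by $D$ balls of radius $\rho/2$.
\begin{itemize}
\item If $\rho<\frac12$, or if $p\in O$ and $\rho<1$, the ball lies in one bundle. It is a single point, or it consists of the points numbered $a,a+1,\dots$ for some $a$ with $4^{-a}\leq\rho$. The balls around its first two points suffice.
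\item If $p\notin O$ and $\frac12\leq\rho<1+2\eta$, the ball lies in $A_{g,1}\cup\dots\cup A_{g,q}\cup H_g\cup O$ for one $g$. Use one ball for each of these $q+2\leq D$ bundles.
\item If $p=o_K$ and $1\leq\rho<1+2\eta$, the ball is $O\cup([D-1]\times K)$. Use the centers $o_K$ and $h_{g,K}$, $g\in[D-1]$.
\item If $\rho\geq1+2\eta$, the balls around one point of $O$ and one hub from each $H_g$ contain $X$.\qedhere
\end{itemize}
\end{proof}

From now on, $V_j=\{j\}\times[N]^q$, and we write the points of $A_{g,j}$ as $(g,j,y)$. For $t\in[N]^q$, let $t[j\to x]$ be $t$ with its $j$-th entry replaced by $x$. Define
\[
K_t=\{(j,t[j\to x]): j\in[q],\ x\neq t_j\},\qquad K'_t=\{(j,t):j\in[q]\}.
\]
Thus $(j,y)\in K_u$ if and only if $y$ and $u$ differ exactly in coordinate $j$. It follows that
\begin{equation}\label{eq:private}
\text{for } i\neq j,\text{ no set } K_u \text{ contains both } (j,t) \text{ and } (i,t[i\to x]),
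\end{equation}
because the first membership requires $u_j\neq t_j$ and the second requires $u_j=t_j$.

\begin{theorem}\label{thm:round}
Let $D\geq4$ and $L\geq2$. A one-round algorithm for $D$-doubling spaces with a factor below $(D-1)\min(L-1,D-2)$ needs $\Omega(n)$ bits.
\end{theorem}
\begin{proof}
Take $q=\min(L-1,D-2)$ and $\mathcal F=(K_u)_{u\in[N]^q}$. Let
\[
S_j=\{(g,j,t[j\to x]): g\in[D-1],\ x\in Y_j\}\quad(j\leq q),\qquad S_{q+1}=\{o_{K_t}\}.
\]
The set $S_j$ does not depend on $t_j$, and the input has $O(N)$ points.

If $t_j\notin Y_j$ for all $j$, then $o_{K_t}$ covers the input. If $t_j\in Y_j$ for all $j$, the input contains all the points $(g,j,t)$. Such a point is farther than $1$ from $o_{K_t}$ and from all points with a different $g$. By \eqref{eq:private}, it is also farther than $1$ from the input points of $A_{g,i}$, $i\neq j$. So every cover has a point in each of the $(D-1)q$ bundles $A_{g,j}$, and Lemma~\ref{lem:comm} applies.
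\end{proof}

Together with the upper bound $D\min(L,D)$, this shows that the optimal factor grows linearly with the number of machines until there are about $D$ of them. If the cover does not have to be recognized, about half of $D^2$ can be saved.

\begin{theorem}\label{thm:half}
In $D$-doubling spaces, $\frac18$-nets form a composable coreset of size at most $D^4k$ with factor $D(D+1)/2$. For $D\geq4$ and $L\geq D-1$, a composable coreset with a factor below $(D-1)(D-2)/2$ needs $\Omega(n)$ points.
\end{theorem}
\begin{proof}
The size follows from Lemma~\ref{lem:greedy}. Let $C$ be the union of the nets. Take $Dk$ balls of radius $\frac12$ whose union contains $P$. Suppose that $a$ of them meet $C$ and the other $b$ do not. Choose a point of $C$ in each of the first $a$ balls; it covers that ball.

Let $Z$ be a $\frac78$-net of the points of $P$ outside these $a$ balls. For each $z\in Z$, also choose a point $c(z)\in C$ within distance $\frac18$ of $z$. The chosen points cover $P$. A ball of radius $\frac12$ contains at most $D$ points of a $\frac12$-separated set, so $|Z|\leq Db$. The points $c(z)$ are $\frac58$-separated and lie in the first $a$ balls, so also $|Z|\leq Da$. The cover has size at most
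\[
a+D\min(a,b)\leq (a+b)+(D-1)\min(a,b)\leq \tfrac12D(D+1)k.
\]

For the lower bound, take $q=D-2\geq2$, and let $\mathcal F$ consist of all sets $K_u$ and $K'_u$. Draw $t$ uniformly. For $j\leq q$, let $S_j$ be as in Theorem~\ref{thm:round}, with $Y_j=[N]$. Let $S_{q+1}$ consist of $o_{K_u}$ and $o_{K'_u}$ for the $N$ vectors $u=t+(x,\dots,x)$, where addition is modulo $N$. The input has $O(N)$ points and is covered by $o_{K_t}$ and $o_{K'_t}$, so $k\leq2$.

Call $o_{K'_t}$ and the points $(g,j,t)$ \textit{special}. We claim that every input point outside $A_{g,j}$ that covers $(g,j,t)$ is special. The only set $K'_u$ containing $(j,t)$ is $K'_t$. With \eqref{eq:private}, this proves the claim for the points of $S_1,\dots,S_q$. Each vector $u$ used in $S_{q+1}$ differs from $t$ in either $0$ or $q$ coordinates, so $(j,t)\notin K_u$. This proves the claim for $S_{q+1}$.

Hence, if no special point is selected, any cover made of selected points has size at least $(D-1)q$, and the coreset fails. Given the set of any one machine, $t$ is uniform among $N$ values, and each point of that set is special for at most one of them. A coreset of size $s$ therefore selects a special point with probability at most $(q+1)s/N$. This must be at least $2/3$.
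\end{proof}

\begin{theorem}\label{thm:pass}
For $D\geq2$, a one-pass algorithm for $D$-doubling spaces with a factor below $D$ needs $\Omega(n)$ bits.
\end{theorem}
\begin{proof}
Let $q=D-1$. Use only the $D$ bundles $\{j\}\times[N]$, $j\in[q]$, and $\{o_t:t\in[N]^q\}\cup\{o'\}$, with internal distances and $\eta$ as above. Distances between bundles are $1+\eta$, except that $\dist(o_t,(j,x))=1$ for $x\neq t_j$. As in Lemma~\ref{lem:space}, this is a metric, and a ball of radius less than $1$ needs two balls of half its radius. A larger ball needs at most one for each bundle.

Let $S_j=\{j\}\times Y_j$ and $S_{q+1}=\{o_t,o'\}$. If $t_j\notin Y_j$ for all $j$, then $o_t$ covers the input. If $t_j\in Y_j$ for all $j$, each of the $D$ points $(j,t_j)$ and $o'$ can be covered only from its own bundle. Now apply Lemma~\ref{lem:comm}.
\end{proof}

\section{An Optimal Composable Coreset in Euclidean Spaces}
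We extend the planar coreset of \cite{fonseca} to $\R^d$, using a net of directions in place of the coordinate axes. Then we show that no small coreset has a better factor.

\subsection{Algorithm}
Let $\delta=\delta(d)$ be the constant of Lemma~\ref{lem:replace} below. Fix a partition of $\R^d$ into grid cells of diameter $\delta$, and a $\delta$-net $W$ of the unit sphere.

\begin{algorithm}[H]
\caption{A Coreset for Dual Clustering in $\R^d$}
\label{alg:extreme}
\begin{algorithmic}[1]
\Require{A finite set $S\subset\R^d$}
\Ensure{A subset $C(S)\subseteq S$}
\State{$C(S)\gets\emptyset$}
\For{each cell $Q$ that meets $S$, and each $w\in W$}
\State{Add to $C(S)$ one point $p\in S\cap Q$ that maximizes $\ip{p}{w}$.}
\EndFor
\State{\Return $C(S)$}
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
A discarded center is nearly surrounded by selected points. A few of them cover its ball, except for a thin neighborhood of a sphere of lower dimension.

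\begin{lemma}\label{lem:replace}
For every $d$ there is a $\delta\in(0,\frac12)$ with the following property. Let $c_1,\dots,c_m$ be nonzero points of $B(0,\delta)$, and suppose that the convex hull of the vectors $v_i=c_i/|c_i|$ meets $B(0,\delta)$. Then there is a set $I\subseteq[m]$ such that every $(1-\delta)$-separated set
\[
Z\subseteq B(0,1)\setminus\bigcup_{i\in I}B(c_i,1)
\]
satisfies $|I|+|Z|\leq\tau_{d-1}+2$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem we may assume $m=d+1$, allowing repeated points. Suppose that there are counterexamples for a sequence $\delta\to0$. Pass to a subsequence along which each $v_i$ converges to a unit vector $\bar v_i$. The convex hull of these limits contains $0$.

Choose a minimal set $I$ such that $0$ is a convex combination of $\bar v_i$, $i\in I$, and write $|I|=j+1$. By minimality, all coefficients are positive and these vectors are affinely independent. So they span a subspace $E$ of dimension $j$, where $1\leq j\leq d$.

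For this $I$, each counterexample has a set $Z$ with
\[
|Z|\geq\tau_{d-1}+2-j\geq\tau_{d-j}+1.
\]
Keep $\tau_{d-j}+1$ of its points, and pass to a subsequence along which they converge. For $z\in Z$ and $i\in I$, we have $|z|\leq1<|z-c_i|$. This gives $|z|>1-\delta$ and $2\ip{z}{c_i}<|c_i|^2$, hence $\ip{z}{v_i}<\delta/2$.

The limit points $\bar z$ are therefore unit vectors with pairwise distances at least $1$, and $\ip{\bar z}{\bar v_i}\leq0$ for all $i\in I$. A combination of these $\bar v_i$ with positive coefficients is zero, so all these inner products vanish. We have found $\tau_{d-j}+1$ such unit vectors in the $(d-j)$-dimensional space $E^\perp$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:extreme} is a composable coreset of size $O(k)$ with factor $\tau_{d-1}+2$, for any number of machines.
\end{theorem}
\begin{proof}
$P$ meets $O(k)$ cells and $|W|=O(1)$, which gives the size. Every point of $P$ is within $\delta$ of $C=\cup_iC(S_i)$. It suffices to cover $P\cap B(o,1)$ by $\tau_{d-1}+2$ points of $C$, for each optimal center $o$. This is clear if $o\in C$.

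Otherwise, move the origin to $o$. Let $c_1,\dots,c_m$ be the points that a machine holding $o$ selects from the cell of $o$, and let $v_i=c_i/|c_i|$. For each $w\in W$, some $c_i$ has $\ip{c_i}{w}\geq0$. So for each unit vector $u$, some $v_i$ has $\ip{v_i}{u}\geq-\delta$. Let $y$ be the point nearest to the origin in the convex hull of the $v_i$. If $|y|>\delta$, then $u=-y/|y|$ has $\ip{v_i}{u}\leq-|y|<-\delta$ for all $i$, which is impossible.

Thus Lemma~\ref{lem:replace} provides a set $I$. Let $Z$ be a $(1-\delta)$-net of the points of $P\cap B(o,1)$ not covered by $\{c_i:i\in I\}$. Replace each point of $Z$ by a point of $C$ within distance $\delta$. These points, together with $c_i$ for $i\in I$, cover $P\cap B(o,1)$.
\end{proof}

\subsection{A Matching Example}
\begin{theorem}\label{thm:lower}
For $d\geq2$ and $L\geq2$, a composable coreset in $\R^d$ with a factor below $\tau_{d-1}+2$ needs $\Omega(n)$ points, even for $k=1$.
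\end{theorem}
\begin{proof}
Let $e$ be a unit vector and $m=\tau_{d-1}$. Take unit vectors $u_1,\dots,u_m\in e^\perp$ with $\ip{u_i}{u_j}\leq\frac12$ for $i\neq j$. We tilt them by different amounts:
\[
h_i=4^{-i}/N,\qquad w_i=\sqrt{1-h_i^2}\;u_i+h_ie.
\]
For $i<j$ we have $h_ih_j\leq h_i^2/4$, so
\[
\ip{w_i}{w_j}\leq\frac12-\frac{h_i^2+h_j^2}{4}+h_ih_j<\frac12.
\]
Also $|\ip{w_i}{e}|<\frac12$. Hence the $m+2$ unit vectors $w_1,\dots,w_m,e,-e$ are $1$-separated.

Let $S_1=\{(x/N)e:x\in[N]\}$. Draw $o\in S_1$ uniformly, and let $S_2=o+\{w_1,\dots,w_m,e,-e\}$. Then $o$ covers the input. Any other point of $S_1$ is $o+ye$ with $|y|\geq1/N>2h_i$, and
\[
|w_i-ye|^2=1+y(y-2h_i)>1.
\]
So it covers no point $o+w_i$, and it cannot cover both $o+e$ and $o-e$. Thus every input point other than $o$ covers at most one point of $S_2$. A factor below $m+2$ requires the first machine to select $o$. With size $s$, it does so with probability at most $s/N$, so $s\geq2N/3$.
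\end{proof}

\section{One Round and One Pass in Euclidean Spaces}
Liaw et al.\ \cite{liaw} hide one point among many on a small circle, so that only this point can lie outside a unit disk that is revealed later. We hide several sets in succession. Each is hidden at a scale so small that it does not disturb the earlier ones. Nested constructions of this type have been used for streams of intervals \cite{emek}.

\subsection{Construction}
Call a nonempty set $E$ of unit vectors in $\R^d$ \textit{flat} if there are orthonormal vectors $a,b$ with $\ip{u}{a}=0$ and $\ip{u}{b}\geq1/d$ for all $u\in E$. For $d\geq2$, a single unit vector forms a flat set.

\begin{lemma}\label{lem:zoom}
Fix $d\geq2$, flat sets $E_1,\dots,E_q$ and $\gamma\in(0,1)$. For every $N\geq2$ there are numbers $\gamma\geq\eta_1\geq\dots\geq\eta_q\geq N^{-O(1)}$, isometries $G_t$, and sets $Q_j(t_{<j},x)$ of size $N^{O(1)}$, for $t\in[N]^q$ and $x\in[N]$, such that $Q'=G_t^{-1}Q_j(t_{<j},x)$ satisfies:
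\begin{enumerate}
\item[(i)] every point of $Q'$ is within $\gamma$ of $E_j$;
\item[(ii)] if $x\neq t_j$, then $Q'\subseteq B(0,1)$;
\item[(iii)] if $x=t_j$, then for each $u\in E_j$ some point of $Q'$ is within $\eta_j/2$ of $(1+\eta_j)u$.
\end{enumerate}
If $E_j$ is a single point, so is $Q_j(t_{<j},x)$.
\end{lemma}
\begin{proof}
Let $a_j,b_j$ be the vectors in the definition of flatness of $E_j$. Put $\lambda=1/(2d)$ and $\eta_0=\gamma$, and define
\[
\sigma_j=\frac{\eta_{j-1}}{100N},\qquad \eta_j=\frac{\lambda^2\sigma_j^2}{8}.
\]
Let $R_j$ be the rotation by the angle $\sigma_j$ around the point $\lambda b_j$ in the plane spanned by $a_j$ and $b_j$. It leaves the orthogonal coordinates unchanged. Let $F_j$ be an $(\eta_j/8)$-net of $E_j$, multiplied by $1+\eta_j$. Define
\[
Q_j(t_{<j},x)=R_1^{t_1}\cdots R_{j-1}^{t_{j-1}}R_j^{x}F_j,\qquad G_t=R_1^{t_1}\cdots R_q^{t_q}.
\]
The bounds on $\eta_q$ and on the sizes hold because $q$, $d$ and $\gamma$ are fixed. We have
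\[
Q'=R_q^{-t_q}\cdots R_{j+1}^{-t_{j+1}}\,R_j^{x-t_j}F_j.
\]
For $|y|\leq N$, the map $R_i^y$ moves a point of $B(0,2)$ by at most $3N\sigma_i=0.03\,\eta_{i-1}$. Also $\eta_i\leq\eta_{i-1}/100$. So the points of $F_j$ stay in $B(0,2)$ while these maps are applied, and move by at most $\gamma/4$ in total. The maps with $i>j$ move them by at most $\eta_j/4$. This proves (i). It also proves (iii), since $(1+\eta_j)u$ is within $\eta_j/4$ of $F_j$.

For (ii), let $p\in F_j$ and $\beta=\ip{p}{b_j}\geq2\lambda$. The angle $\phi=(x-t_j)\sigma_j$ satisfies $\sigma_j\leq|\phi|\leq1$, so $1-\cos\phi\geq\sigma_j^2/3$. The rotation changes the coordinates of $p$ along $b_j$ and $a_j$ from $(\beta,0)$ to $(\lambda+(\beta-\lambda)\cos\phi,\ (\beta-\lambda)\sin\phi)$. Therefore
\[
|R_j^{x-t_j}p|^2=|p|^2-2\lambda(\beta-\lambda)(1-\cos\phi)\leq(1+\eta_j)^2-\tfrac{16}{3}\eta_j\leq(1-\eta_j)^2.
\]
The remaining movement of at most $\eta_j/4$ keeps this point in $B(0,1)$.
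\end{proof}

In both applications we use the sets
\begin{equation}\label{eq:sets}
S_j=\bigcup_{x\in Y_j}Q_j(t_{<j},x),\qquad j\in[q].
\end{equation}
They depend only on $Y_j$ and $t_{<j}$, so Lemma~\ref{lem:comm} applies to both one round and one pass.

\subsection{Centers from the Input}
\begin{theorem}\label{thm:zeta}
Let $d\geq2$. In $\R^d$, a factor below $\zeta_d$ needs $\Omega(n)$ bits in one pass, and also in one round if $L\geq\zeta_d+1$.
\end{theorem}
\begin{proof}
Let $q=\zeta_d$. Choose unit vectors $u_1,\dots,u_q$ and $\gamma\in(0,1)$ with $|u_i-u_j|>1+2\gamma$ for $i\neq j$. Apply Lemma~\ref{lem:zoom} to $E_j=\{u_j\}$, use \eqref{eq:sets}, and let $S_{q+1}=\{G_t(0)\}$. The input has at most $qN+1$ points.

If $t_j\notin Y_j$ for all $j$, then $G_t(0)$ covers the input by (ii). If $t_j\in Y_j$ for all $j$, then by (iii) each $S_j$, $j\leq q$, has a point farther than $1$ from $G_t(0)$. By (i), this point is also farther than $1$ from $S_i$, for every other $i\leq q$. So $k\geq q$, and Lemma~\ref{lem:comm} applies.
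\end{proof}

\begin{theorem}\label{thm:tau}
In $\R^d$, one round with $O(k)$ points per machine achieves the factor $\tau_d$.
\end{theorem}
\begin{proof}
Each machine sends a $\delta$-net, for a small constant $\delta$. The coordinator takes a $(1-\delta)$-net $T$ of the union, which covers $P$. As long as the unit ball of some point of $T$ lies in the union of the unit balls of the other points, it deletes that point. The result still covers $P$. We claim that, if $\delta$ is small enough, each unit ball contains at most $\tau_d$ remaining points. Then $|T|\leq\tau_dk$.

Otherwise, for a sequence $\delta\to0$, there are $(1-\delta)$-separated points $p_0,\dots,p_{\tau_d}\in B(0,1)$, none of whose unit balls lies in the union of the others. Pass to a convergent subsequence. The limits $\bar p_i$ have pairwise distances at least $1$. They cannot all be nonzero, since they would give $\tau_d+1$ directions at angles of at least $60^\circ$. Say $\bar p_0=0$. Then the other limits are $\tau_d$ unit vectors.

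No unit vector is at distance at least $1$ from all of these $\tau_d$ vectors. By compactness, there is a $c>\frac12$ such that, late in the sequence, each unit vector $w$ has $\ip{w}{p_i}\geq c$ for some $i\geq1$. For $0\leq\rho\leq2c$, this gives
\[
|\rho w-p_i|^2\leq\rho^2-2c\rho+1\leq1.
\]
So $p_1,\dots,p_{\tau_d}$ cover $B(0,2c)$. Late in the sequence, this ball contains $B(p_0,1)$, a contradiction.
\end{proof}

Liaw et al.\ \cite{liaw} suggest using the coreset of \cite{fonseca} in streams. By Theorem~\ref{thm:zeta}, its factor $4$ cannot be kept in one pass, where $5$ is optimal. Two passes are enough. The first runs Algorithm~\ref{alg:extreme} on $P$. The second keeps one point from each class of points covered by the same subset of $C(P)$; there are $O(1)$ classes per cell. A smallest subset of $C(P)$ that covers these representatives covers $P$, and has factor $\tau_{d-1}+2$ by Theorem~\ref{thm:upper}.

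\subsection{Arbitrary Centers}
In this subsection, $k$ is the smallest number of unit balls with centers anywhere in $\R^d$ that cover $P$, as in \cite{charikar,liaw}. We use two facts about $\R^m$, $m\geq1$.
\begin{enumerate}
\item[(F1)] For any $m$ vectors, some unit vector has a nonpositive inner product with all of them. Indeed, take a vector orthogonal to the first $m-1$ and choose its sign.
\item[(F2)] Every unit vector has inner product at least $1/m$ with some vertex of a given regular simplex inscribed in the unit sphere, because the inradius is $1/m$.
\end{enumerate}

\begin{theorem}\label{thm:free}
Let $d\geq2$ and allow arbitrary centers. With $O(k)$ points per machine, one pass achieves the factor $d+1$, and one round with $L\geq3$ machines achieves $\min(L,d+1)$. In both models, any smaller factor needs $n^{\Omega(1)}$ bits.
\end{theorem}
\begin{proof}
For the factor $L$, each machine sends an optimal cover of its own set. For the factor $d+1$, we follow the planar argument of \cite{liaw}. Keep a $\delta$-net of the stream, or of each $S_i$, with $\delta=1/(3d^2)$, and cover the kept points optimally. Then $P$ lies in at most $k$ balls of radius $1+\delta$. Each of them can be covered by $d+1$ unit balls. Indeed, if $|p|=\rho\leq1+\delta$, then (F2) gives a simplex vertex $v$ with
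\[
|p-v/d|^2\leq\rho^2-(2\rho-1)/d^2.
\]
The right side is convex in $\rho$, and is at most $1$ at $\rho=0$ and at $\rho=1+\delta$.

For the lower bound, first consider one pass, or $L\geq d+1$. Fix a unit vector $a$. Let $b_1,\dots,b_d$ be the vertices of a regular simplex inscribed in the unit sphere of $a^\perp$. By (F2), this sphere is the union of the flat sets
\[
E_j=\{u\in a^\perp:|u|=1,\ \ip{u}{b_j}\geq1/d\},\qquad j\in[d].
\]
Apply Lemma~\ref{lem:zoom} with $q=d$ and $\gamma=\frac12$, and use \eqref{eq:sets}. Put $\eta=\eta_d$, and let $S_{d+1}=G_t(U)$, where $U$ is an $(\eta^2/64)$-net of the unit sphere of $\R^d$. The input has $N^{O(1)}$ points. We examine it after applying $G_t^{-1}$.

If $t_j\notin Y_j$ for all $j$, the input lies in $B(0,1)$ by (ii), so $k=1$. Now let $t_j\in Y_j$ for all $j$. We show that no $d$ centers $z_1,\dots,z_d$ cover the input.
\begin{itemize}
\item Suppose that $|z_i|\geq\eta/4$ for all $i$. By (F1), some unit vector $w$ has $\ip{w}{z_i}\leq0$ for all $i$. Then
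\[
|w-z_i|^2\geq1+\eta^2/16>(1+\eta^2/64)^2,
\]
so the point of $U$ nearest to $w$ is not covered.
\item Otherwise, say $|z_d|<\eta/4$. Apply (F1) in $a^\perp$ to the projections of $z_1,\dots,z_{d-1}$. This gives a unit vector $u\in a^\perp$ with $\ip{u}{z_i}\leq0$ for $i<d$. It lies in some $E_j$, so by (iii) an input point $p$ is within $\eta_j/2$ of $(1+\eta_j)u$. Then $|p-z_i|\geq1+\eta_j/2$ for $i<d$, and $|p-z_d|\geq1+\eta_j/2-\eta/4>1$. So $p$ is not covered.
\end{itemize}
Thus $k\geq d+1$, and Lemma~\ref{lem:comm} gives $\Omega(N)=n^{\Omega(1)}$ bits.

For $3\leq L\leq d$, use the same construction in a subspace of dimension $L-1$. Projecting a center onto this subspace does not increase its distance to any input point, so the optimum is again either $1$ or at least $L$.
\end{proof}

\section{Conclusions}
When the radius may not be increased, the factor $D^2$ for dual clustering is optimal for small one-round summaries in doubling metrics, up to an additive $O(D)$. The exact linear term remains open, both for one round and for composable coresets.

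In $\R^d$, we found the optimal factor of composable coresets and of one-pass algorithms. With centers from the input and enough machines, the one-round factor lies between $\zeta_d$ and $\tau_d$. These agree for $d=3$, but in the plane they leave a gap between $5$ and $6$.

The constants in the sizes in Theorems~\ref{thm:upper} and~\ref{thm:tau} come from compactness arguments and are not explicit. The lower bound for arbitrary centers is polynomial, with an exponent that depends on $d$. We do not know whether it can be made linear.

\end{document}
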